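# Whom Do Altruists Exclude? Core Stability on Random Networks of Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an altruistic hedonic game, players judge a coalition by the average or the minimum of their friends' valuations. Rothe and Schlotter [13] proved that verifying core stability is coNP-complete under "equal-treatment" and "altruistic-treatment" preferences. They also gave a five-player example in which only the minimum-based altruists agree to exclude the least popular player. We ask whether this example is typical, and answer the question for a uniformly random network of $n$ players. The following holds with probability tending to one. In the two average-based models, the grand coalition is the only core-stable outcome. In the two minimum-based models, there are coalition structures whose blocking coalitions all have fewer than $(\ln n)^{12}$ members, and every such structure is a hierarchy. Its largest coalition excludes $(1+o(1))\sqrt{n/\ln n}$ players, essentially the least popular ones. The excluded players treat each other by the same rule, and this continues for $(1+o(1))\log_2\ln n$ rounds. The description covers every core-stable structure, although we leave open whether the exact core is nonempty. On the same networks, core stability can be verified, and the whole core listed, in quasi-polynomial time.

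## 1 Introduction

In a hedonic game, players are to be divided into coalitions, and each player cares only about the membership of its own coalition. A division is *core-stable* if no group of players would unanimously rather form a coalition by itself. In the friend-oriented games of Dimitrov *et al.* [5], preferences come from a network of friends: a player wants many friends in its coalition and, subject to that, few enemies.

The *altruistic hedonic games* (AHGs) of Kerkmann *et al.* [10] let a player also consult the average or the minimum of its friends' valuations. The player may use them only to break ties (*selfish-first*), put them on a par with its own valuation (*equal treatment*, EQ), or give them priority (*altruistic treatment*, AL). The min-based EQ model is also a case of the loyalty model of Bullinger and Kober [3].

Rothe and Schlotter [13] showed that verifying core stability is coNP-complete in all four EQ and AL models, so worst-case verification does not distinguish the average from the minimum. Their introductory example does. In it, the grand coalition is core-stable for average-based altruists, whereas min-based altruists all gain by dropping the one player who has a single friend. Is this a peculiarity of five players, or does concern for the worst-off friend typically lead to exclusion? If it does, how many players are excluded, and what becomes of them?

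We know of no earlier study of AHGs on random networks. The closest work is that of Bullinger and Kraiczy [4], who analyze single-player deviations in random additively separable games. Bullinger *et al.* [2] approximate welfare in aversion-to-enemies games on random graphs, and Fioravanti *et al.* [8] fix the game and draw the deviating coalition at random. On the graph-theoretic side, the extreme degrees of a dense random graph are well understood [1], as are the $k$-cores of sparse ones [12]. Our question requires control over all subgraphs of nearly largest minimum degree, then over the graphs that these leave behind, and so on to unbounded depth.

We prove the following for all but a vanishing fraction of the networks on $n$ players, for both EQ and AL preferences. Call a coalition structure *nearly core-stable* if every coalition blocking it has fewer than $(\ln n)^{12}$ members.

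- In the min-based models, every nearly core-stable structure has coalitions of asymptotic sizes
$$n,\qquad \frac{n^{1/2}}{(\ln n)^{1/2}},\qquad \frac{\sqrt2\,n^{1/4}}{(\ln n)^{3/4}},\qquad\dots,$$
and we determine the first $(1-o(1))\log_2\ln n$ terms (Theorem 3.5). Such structures exist (Theorem 3.7). We do not settle whether their small blocking coalitions can be avoided as well.
- In the min-based models, core stability of any given structure can be verified in time $n^{O(\log n)}$, and the core can be listed in quasi-polynomial time (Theorem 3.8).
- In the average-based models, every player strictly prefers the grand coalition to every other coalition, so it is the only core-stable outcome (Theorem 3.10).

## 2 Preliminaries

A *network of friends* is a simple graph $G$ on a set $N$ of $n$ players. Let $F_i$ be the set of neighbors, or *friends*, of player $i$, and let $d_X(i)=|F_i\cap X|$ for $X\subseteq N$. A *coalition* is a nonempty subset of $N$. A member $i$ of a coalition $C$ counts $n$ for each friend and $-1$ for each remaining member other than itself, so its *valuation* is
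$$\mathrm{val}_i(C)=(n+1)\,d_C(i)-|C|+1. \tag{1}$$

The set $M_i(C)$ of players whom $i$ consults is $(F_i\cap C)\cup\{i\}$ in the EQ models and $F_i\cap C$ in the AL models. Let $\mu_i(C)$ be the average (in the *average-based* models) or the minimum (in the *min-based* models) of $\mathrm{val}_j(C)$ over $j\in M_i(C)$, with $\mu_i(C)=0$ if $M_i(C)=\emptyset$. The utility of $i$ is $\mu_i(C)$ under EQ and $\mathrm{val}_i(C)+w\,\mu_i(C)$ under AL, where $w\ge n^4$. We write $C\succ_i D$ if $i$ has larger utility in $C$ than in $D$. Two valuations differ by less than $n^2$, so $\mu_i(C)\ge\mu_i(D)+1$ implies $C\succ_i D$ in all four models.

A *coalition structure* $\Gamma$ is a partition of $N$ into coalitions, and $\Gamma(i)$ is the part containing $i$. A coalition $C$ *blocks* $\Gamma$ if $C\succ_i\Gamma(i)$ for all $i\in C$. If no coalition blocks $\Gamma$, then $\Gamma$ is *core-stable*. The *core* is the set of core-stable structures.

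**Example 1** ([13, Example 1]). Let the friendships be $ab$, $ac$, $bc$, $bd$, $cd$, and $de$. Under min-based EQ preferences, players $a,b,c,d$ have utilities $8,8,8,2$ in the grand coalition, and each has utility $9$ in $\{a,b,c,d\}$. This coalition blocks $\{N\}$ under min-based AL preferences too, whereas $\{N\}$ is core-stable in both average-based models.

The *level* of $i$ in $C$ is $\mathrm{lev}_i(C)=\min\{d_C(j)\mid j\in M_i(C)\}$, again taken to be $0$ if $M_i(C)=\emptyset$.

**Observation 2.1.** *If $u\in C$ and $v\in D$ satisfy $d_C(u)>d_D(v)$, then $\mathrm{val}_u(C)>\mathrm{val}_v(D)$. In both min-based models, $\mathrm{lev}_i(C)>\mathrm{lev}_i(D)$ implies $C\succ_i D$.*

*Proof.* The first statement follows from (1). It gives $\mu_i(C)\ge\mu_i(D)+1$ in the second statement when $M_i(D)\ne\emptyset$. Otherwise, this inequality holds because a positive level makes $\mu_i(C)$ a positive integer. ∎

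Let $\delta(C)=\min_{v\in C}d_C(v)$, and let $k(U)$ be the maximum of $\delta(C)$ over all coalitions $C\subseteq U$. To *peel* $U$, we repeatedly delete a player with the fewest friends among the remaining players, breaking ties in a fixed way. The sets remaining at the various stages, including $U$ and $\emptyset$, are the *tails* of $U$. Each player has at most $k(U)$ remaining friends when it is deleted, and some tail has minimum degree $k(U)$ [11].

A property holds for *almost all networks* if its probability tends to one when each pair of players is joined independently with probability $1/2$. We use three standard estimates.

- **(P1)** (Hoeffding's inequality.) If $S$ is a sum of independent variables with ranges of lengths $c_1,c_2,\dots$, then $\Pr[|S-\mathbb ES|\ge t]\le2\exp(-2t^2/\sum_a c_a^2)$.
- **(P2)** (A case of the read-$k$ bound of Gavinsky *et al.* [9].) Let $S$ be a sum of indicators that are functions of independent variables, where each variable affects at most two indicators. Then $\Pr[|S-\mathbb ES|\ge\eta\,\mathbb ES]\le2\exp(-\eta^2\,\mathbb ES/6)$ for $0<\eta<1$.
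- **(P3)** ([7, Chapter VII].) If $z\to\infty$ and $z=o(M^{1/6})$, then
$$\Pr\big[\mathrm{Bin}(M,\tfrac12)\le \tfrac M2-\tfrac{z\sqrt M}{2}\big]=(1+o(1))\,\frac{e^{-z^2/2}}{z\sqrt{2\pi}}.$$

Throughout, $n$ is sufficiently large, and we set
$$s=(\ln n)^{12},\qquad \lambda=\lceil 80000\ln n\rceil,\qquad \lambda'=\lceil200(\ln n)^3\rceil,\qquad \rho(m)=\sqrt{m/\ln m}.$$
For $m\ge s$ we have $\lambda=O(m^{1/12})$ and $\lambda+\lambda'=o(\rho(m))$. All asymptotic terms refer to $n\to\infty$ and are uniform over the networks, sets, and coalition structures under consideration. We have not optimized any constants.

## 3 Core Stability in Random AHGs

We first outline the argument for the min-based models. Excluding an unpopular player removes a small degree from a coalition, but it costs everyone else half a friend on average. Among $m$ players with random friendships, these effects balance after about $\rho(m)$ exclusions. Stability forces the largest coalition to have nearly the best possible minimum degree, apart from a few members, and hence to stop near this point.

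The difficulty lies in repeating this argument. The set of excluded players depends both on the network and on the coalition structure, so its internal friendships are no longer independent, and there are far too many subsets for a union bound. We therefore isolate a necessary condition for being an excluded set that ignores the friendships inside the set and is met by few sets. This lets us treat those friendships as fresh randomness at all depths simultaneously.

### 3.1 Generic Networks of Friends

Let $f(X,Y)=\sum_{v\in X}d_Y(v)$. A graph on a subset of $N$ is *$\kappa$-uniform* if all sets $X,Y$ of its vertices satisfy
$$\big|f(X,Y)-\tfrac12|X||Y|\big|\le\kappa\sqrt{|X||Y|\max\{|X|,|Y|\}\ln n}.$$
A player $v$ is *$Y$-exceptional* if $|d_Y(v)-|Y|/2|>|Y|/20$. The following is a routine discrepancy estimate.

**Proposition 3.1.** *Almost all networks are $3$-uniform. In a $9$-uniform network, fewer than $\lambda$ players are $Y$-exceptional whenever $|Y|\ge\lambda$. Moreover, for every $Y\subseteq N$ in such a network, fewer than $\lambda'$ players $v$ violate*
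$$\big|d_Y(v)-\tfrac12|Y|\big|\le\frac{|Y|}{\ln n}+\lambda'. \tag{2}$$

*Proof.* Fix nonempty $X,Y$ and let $M=\max\{|X|,|Y|\}$. Then $f(X,Y)$ is a sum of edge indicators with coefficients in $\{0,1,2\}$ whose squares sum to at most $2|X||Y|$. Its mean is $(|X||Y|-|X\cap Y|)/2$. By (P1), it deviates from its mean by more than $2\sqrt{|X||Y|M\ln n}$ with probability at most $2n^{-4M}$. There are at most $n^{2M}$ pairs $(X,Y)$ for each $M$, so the first statement follows.

Now let $G$ be $9$-uniform, let $\ell=\lceil200\varepsilon^{-2}\ln n\rceil$, and let $|Y|\ge\ell$. Suppose that $\ell$ players have $|d_Y(v)-|Y|/2|>\varepsilon|Y|$. Then some set $X$ of $\lceil\ell/2\rceil$ of them deviate in the same direction. This gives $\varepsilon|X||Y|<9|Y|\sqrt{|X|\ln n}$, so $|X|<81\varepsilon^{-2}\ln n$, a contradiction. Taking $\varepsilon=1/20$ and $\varepsilon=1/\ln n$ proves the remaining statements, since (2) is trivial for $|Y|<\lambda'$. ∎

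For a set $U$ of $m\ge s$ players, let
$$L_U(y)=\{v\in U\mid d_U(v)\le y\}\qquad\text{and}\qquad\Phi_m(y)=m\Pr[\mathrm{Bin}(m-1,\tfrac12)\le y].$$
We call $U$ *typical* if the following two conditions hold.

- **(T1)** All distinct $u,v\in U$ satisfy $|d_U(u)-m/2|\le m^{0.6}$ and $\big||F_u\cap F_v\cap U|-m/4\big|\le m^{0.6}$.
- **(T2)** Whenever $\Phi_m(y)\ge m^{0.4}$, we have $\big||L_U(y)|-\Phi_m(y)\big|\le m^{-0.1}\Phi_m(y)$.

Typicality depends only on $G[U]$. Apply (P1) to each quantity in (T1), and apply (P2) to $|L_U(y)|$ for $y=0,\dots,m-1$. For each fixed $U$, this yields
$$\Pr[U\text{ is not typical}]\le\exp(-m^{0.2}/7). \tag{3}$$

We now define the necessary condition announced above. A set $K\subseteq U$ is a *split of $U$ with threshold $h\in\{0,\dots,n\}$* if $|U\setminus K|\le\sqrt{|U|}$ and

- **(S1)** fewer than $\lambda$ players $v\in K$ have $d_K(v)<h$, and
- **(S2)** for every integer $x\ge16\lambda$, fewer than $x$ players $v\in U\setminus K$ have $d_K(v)\ge h-x/4$.

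These conditions involve only pairs of players with at least one member in $K$.

**Proposition 3.2.** *In a $9$-uniform network, any two splits $K,K'$ of $U$ with the same size and the same threshold satisfy $|K\setminus K'|<40\lambda$. Hence $U$ has at most $n^{81\lambda}$ splits.*

*Proof.* Let $h$ be the threshold, let $X=K\setminus K'$ and $Y=K'\setminus K$, and let $q=|X|=|Y|$. Suppose that $q\ge40\lambda$, and put $x=\lceil q/2\rceil$. Among the players $v\in Y$, fewer than $x$ have $d_K(v)\ge h-x/4$, fewer than $\lambda$ have $d_{K'}(v)<h$, and fewer than $2\lambda$ are $X$- or $Y$-exceptional. Since $x+3\lambda\le q$, some $v\in Y$ is of none of these kinds. For this player,
$$\frac q8\le\frac x4<d_{K'}(v)-d_K(v)=d_Y(v)-d_X(v)\le\frac q{10},$$
a contradiction. There are at most $(n+1)^2$ choices of size and threshold, and each admits at most $n^{80\lambda}$ splits. ∎

Define the *reachable* sets recursively. The set $N$ is reachable. If $U$ is reachable, $|U|\ge s$, and $K$ is a split of $U$, then $U\setminus K$ is reachable. A network is *generic* if it is $3$-uniform and every reachable set of at least $s$ players is typical.

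**Theorem 3.3.** *Almost all networks are generic.*

*Proof.* A set reached in $j$ steps has size at most $n^{2^{-j}}$, so there can be at most $\log_2\log_2n$ steps. By Proposition 3.2, every $9$-uniform network has at most
$$Q=\exp\big(O((\ln n)^2\ln\ln n)\big)$$
reachable sets.

For each $R\subseteq N$ with $|R|\ge s$, consider two events.

- $\mathcal A_R$: the set $R$ is reachable, and some $3$-uniform network $G'$ agrees with $G$ on all pairs not contained in $R$.
- $\mathcal B_R$: the graph $G[R]$ is $3$-uniform.

Every split used on the way to $R$ is disjoint from $R$. Thus $\mathcal A_R$ is determined by the pairs not contained in $R$, and it is independent of $G[R]$. Also, $\Pr[\mathcal B_R]\ge1/2$ by Proposition 3.1.

If both events hold, then $G$ is $9$-uniform, because
$$f_G(X,Y)=f_{G'}(X,Y)-f_{G'}(X\cap R,Y\cap R)+f_G(X\cap R,Y\cap R).$$
Hence no network satisfies $\mathcal A_R\cap\mathcal B_R$ for more than $Q$ sets $R$. It follows that
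$$\sum_R\Pr[\mathcal A_R]\le2\sum_R\Pr[\mathcal A_R\cap\mathcal B_R]\le2Q.$$

If $G$ is $3$-uniform but not generic, then $\mathcal A_R$ holds for some $R$ that is not typical. By independence and (3), this has probability at most
$$2Q\exp(-s^{0.2}/7)=2Q\exp\big(-(\ln n)^{2.4}/7\big)=o(1).$$
Proposition 3.1 completes the proof. ∎

From here on, the network is fixed and no further randomness is involved.

### 3.2 Min-Based EQ and AL AHGs

All statements in this subsection hold for both min-based models. We call a coalition $K\subseteq U$ *leading in $U$* if $|U\setminus K|\le5|U|^{0.6}$ and fewer than $\lambda$ members $v$ of $K$ have $d_K(v)<k(U)-\lambda$. The next proposition describes one round of exclusion.

**Proposition 3.4.** *Let $G$ be $3$-uniform, let $U$ be a typical set of $m\ge s$ players, and write $k=k(U)$ and $\rho=\rho(m)$.*

*(a) We have $k-\lambda\ge m/2-m^{0.6}$.*

*(b) If $i\in C\subseteq U$ and $\mathrm{lev}_i(C)\ge k-\lambda$, then $|U\setminus C|\le5m^{0.6}$.*

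*(c) If $K$ is leading in $U$, then $|U\setminus K|=(1+o(1))\rho$. All but $o(\rho)$ players of $U\setminus K$ are among the $\lfloor\rho\rfloor$ players of smallest degree in $G[U]$.*

*(d) If $K$ is leading in $U$, then $K$ is a split of $U$ with threshold $k-\lambda$.*

*Proof.* Put
$$y(t)=\frac m2-\frac\rho2\Big(\ln m-t-\ln\sqrt{2\pi}\Big).$$
For $|t|\le(\ln m)^{1/3}$, the value of $z$ in (P3) that corresponds to $y(t)$ and $M=m-1$ satisfies $z^2/2=\frac12\ln m-t-\ln\sqrt{2\pi}+o(1)$. Hence $\Phi_m(y(t))=(1+o(1))e^t\rho$, and (T2) gives
$$|L_U(y(t))|=(1+o(1))\,e^t\rho\qquad\text{for }|t|\le(\ln m)^{1/3}. \tag{4}$$

(a) Let $Y=L_U(y(0))$, so $|Y|=(1+o(1))\rho$. Delete from $U$ the set $Y$ and the fewer than $\lambda'$ players violating (2) for $Y$. Every remaining player had more than $y(0)$ friends in $U$ and loses at most $\rho/2+o(\rho)$ of them. Therefore
$$k\ge y(0)-\rho/2-o(\rho), \tag{5}$$
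which implies (a).

(b) Let $R=U\setminus C$. By (a) and (T1), each friend of $i$ in $C$ has at most $2m^{0.6}$ friends in $R$. Since the level of $i$ is positive, there is such a friend $j$. All but at most $2m^{0.6}$ of the common friends of $i$ and $j$ in $U$ lie in $C$, so $d_C(i)\ge m/4-3m^{0.6}\ge\lambda$. If $|R|>5m^{0.6}$, then all friends of $i$ in $C$ are $R$-exceptional, contradicting Proposition 3.1.

(c) Let $R=U\setminus K$ and $x=|R|/\rho$. Suppose that $K$ contains at least $\lambda+\lambda'$ players of $L_U(y(t))$, for some real $t$. One of them, say $v$, has $d_K(v)\ge k-\lambda$ and satisfies (2) for $Y=R$. Using $y(t)\ge d_K(v)+d_R(v)$ and (5), we obtain the implication
$$|K\cap L_U(y(t))|\ge\lambda+\lambda'\quad\Longrightarrow\quad t\ge x-1-o(1+x). \tag{6}$$

We apply (6) three times. First, take $t=\ln m-\ln\sqrt{2\pi}$, so that $y(t)=m/2$. By (T2), $|K\cap L_U(m/2)|\ge m/3-5m^{0.6}$. Hence $x\le2\ln m$.

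Second, fix a small $\eta>0$, and take $t=\ln\xi$ with $\xi=x+\eta(1+x)$. Now (4) applies and gives
$$|K\cap L_U(y(t))|\ge(1-o(1))\xi\rho-x\rho\ge\eta\rho/2\ge\lambda+\lambda'.$$
Thus $\ln\xi\ge x-1-\eta(1+x)\ge\xi-1-2\eta(1+\xi)$, that is,
$$\frac{\xi-1-\ln\xi}{1+\xi}\le2\eta.$$
On $(0,\infty)$, the left-hand side is bounded away from zero outside every neighborhood of $\xi=1$. Since $\eta$ is arbitrary, $x=1+o(1)$.

Third, the conclusion of (6) now fails for $t=-\eta$. So $R$ contains all but $o(\rho)$ of the $(e^{-\eta}+o(1))\rho$ players in $L_U(y(-\eta))$. These are among the $\lfloor\rho\rfloor$ players of smallest degree. Letting $\eta$ tend to zero proves (c).

(d) Put $h=k-\lambda$. The size condition follows from (c), and (S1) holds by definition. Suppose that (S2) fails, so that some set $Y\subseteq U\setminus K$ of $x\ge16\lambda$ players has $d_K(v)\ge h-x/4$ for all $v\in Y$. Delete from $K\cup Y$ the $Y$-exceptional players and the members $v$ of $K$ with $d_K(v)<h$. This deletes fewer than $2\lambda$ players and leaves a coalition in $U$ of minimum degree at least
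$$h-\frac x4+\frac{9x}{20}-2\lambda=k-3\lambda+\frac x5>k,$$
contradicting the definition of $k$. ∎

Recall that $\Gamma$ is *nearly core-stable* if every coalition blocking it has fewer than $s$ members. We can now describe all such structures, and with them all core-stable ones. Let
$$J=\Big\lfloor\log_2\frac{\ln n}{16\ln\ln n}\Big\rfloor.$$

**Theorem 3.5.** *Consider a min-based EQ or AL AHG on a generic network. Let $\Gamma$ be nearly core-stable, with coalitions $C_0,C_1,\dots$ in order of nonincreasing size. Put $U_j=N\setminus(C_0\cup\dots\cup C_{j-1})$ and $m_j=|U_j|$.*

*(a) Whenever $m_j\ge3s$, the coalition $C_j$ is leading in $U_j$ and*
$$m_{j+1}=(1+o(1))\sqrt{m_j/\ln m_j}.$$
*All but a vanishing fraction of $U_{j+1}$ lies among the $\lfloor\rho(m_j)\rfloor$ players of smallest degree in $G[U_j]$.*

*(b) For all $0\le j\le J$,*
$$|C_j|=(1+o(1))\,\frac{2^j\,(4n\ln n)^{2^{-j}}}{4\ln n}.$$
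*The number of indices $j$ with $m_j\ge3s$ is $(1+o(1))\log_2\ln n$.*

*Proof.* Stability enters only through the following claim.

**Claim 3.6.** *If a typical set $U$ of $m\ge3s$ players is a union of coalitions of $\Gamma$, then the largest of these coalitions is leading in $U$.*

*Proof.* Let $k=k(U)$ and $H=\{i\in U\mid\mathrm{lev}_i(\Gamma(i))\ge k-\lambda\}$. Choose $D\subseteq U$ with $\delta(D)=k$. If $|H|<\lambda$, then $\delta(D\setminus H)>k-\lambda$, so $D\setminus H$ blocks $\Gamma$ by Observation 2.1. By Proposition 3.4(a), it has at least $m/3\ge s$ members, which is impossible. Thus $|H|\ge\lambda$.

By Proposition 3.4(b), the coalition of each player in $H$ misses at most $5m^{0.6}$ players of $U$. So all of $H$ lies in one coalition $K$, the largest one in $U$. No player in $H$ has a friend in $B=\{v\in K\mid d_K(v)<k-\lambda\}$. If $|B|\ge\lambda$, then all players in $H$ are $B$-exceptional, contradicting Proposition 3.1. Hence $|B|<\lambda$. ◁

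The set $U_0=N$ is reachable. If $U_j$ is reachable and $m_j\ge3s$, then $U_j$ is typical, so $C_j$ is leading in $U_j$ by Claim 3.6. Then $U_{j+1}$ is reachable by Proposition 3.4(d). Induction and Proposition 3.4(c) prove (a).

For (b), put $b_j=\ln(4m_j\ln m_j)$. When $m_j\ge3s$, part (a) gives $\ln m_{j+1}=(\frac12+o(1))\ln m_j$ and hence $b_{j+1}=b_j/2+o(1)$. The errors are uniform, and each is halved in every later step. As long as $m_0,\dots,m_{j-1}\ge3s$, we therefore have $b_j=2^{-j}b_0+o(1)$. In this range $m_j\to\infty$, so $\ln m_j=(1+o(1))b_j=(1+o(1))2^{-j}\ln n$, and
$$m_j=\frac{e^{b_j}}{4\ln m_j}=(1+o(1))\,\frac{2^j(4n\ln n)^{2^{-j}}}{4\ln n}.$$
For $j\le J$ we have $n^{2^{-j}}\ge(\ln n)^{16}$, so this expression exceeds $3s$. By induction, the formula holds for all $j\le J$, and $|C_j|=m_j-m_{j+1}=(1+o(1))m_j$.

Finally, $m_{j+1}\le\sqrt{m_j}$ whenever $m_j\ge3s$. So the number of such indices lies between $J+1$ and $\log_2\log_2n$. ∎

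In particular, the grand coalition is blocked on almost all networks, and so is every structure with at most $J$ coalitions.

Next, we show that nearly core-stable structures exist. We use the greedy procedure familiar from games in which all players rank coalitions alike [6]; compare the locally egalitarian games in [3]. Our players need not rank coalitions alike, so its correctness requires a separate argument.

**Theorem 3.7.** *Every min-based EQ or AL AHG on a generic network has a coalition structure $\Gamma$ and a set $Z$ of fewer than $s$ players such that every coalition blocking $\Gamma$ is contained in $Z$. In particular, $\Gamma$ is nearly core-stable. If the friendships inside $Z$ are deleted, then $\Gamma$ becomes core-stable.*

*Proof.* Let $\nu(C)=\min_{v\in C}\mathrm{val}_v(C)$, and call $K\subseteq U$ *optimal in $U$* if it maximizes $\nu$ among the coalitions in $U$. By (1) and Observation 2.1, the optimal coalitions are the smallest ones of minimum degree $k(U)$. If $U$ is typical, they are leading by Proposition 3.4(b), and hence are splits with threshold $k(U)-\lambda$.

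**Construction.** Start with $U_0=N$. While $|U_j|\ge s$, choose an optimal coalition $K_j$ in $U_j$ and set $U_{j+1}=U_j\setminus K_j$. By induction, every $U_j$ is reachable, so those of size at least $s$ are typical. Let $Z$ be the set left at the end. Let $\Gamma$ consist of the coalitions $K_j$ and the singletons of $Z$.

**Proof of correctness.** We prove the stronger statement that no coalition $C\not\subseteq Z$ satisfies $C\succ_i\Gamma(i)$ for all $i\in C\setminus Z$. Suppose that $C$ does, and let $j$ be least with $C\cap K_j\ne\emptyset$. Write $U=U_j$, $K=K_j$, and $m=|U|$, so that $C\subseteq U$.

Any $i\in C\cap K$ has $\mathrm{lev}_i(C)\ge\mathrm{lev}_i(K)\ge k(U)$ by Observation 2.1. Hence both $C$ and $K$ miss at most $5m^{0.6}$ players of $U$. Choose $u\in C$ with $\mathrm{val}_u(C)=\nu(C)$, and let $P=F_u\cap C\cap K$. By (T1),
$$d_P(u)=|P|=\frac m2+O(m^{0.6}),\qquad d_P(v)=\frac m4+O(m^{0.6})\quad\text{for }v\in U\setminus\{u\}. \tag{7}$$
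Every $i\in P$ consults $u$ in $C$, so
$$\mu_i(C)\le\nu(C)\le\nu(K)\le\mu_i(K).$$
Under EQ preferences, this contradicts $C\succ_iK$.

Under AL preferences, equality must hold throughout, and every $i\in P$ must have $\mathrm{val}_i(C)>\mathrm{val}_i(K)$. Then $C$ is optimal too, so $|C|=|K|$ and $d_C(i)\ge d_K(i)+1$ for all $i\in P$. By Proposition 3.2, the sets $X=K\setminus C$ and $Y=C\setminus K$ satisfy $|X|=|Y|<40\lambda$. Summing over $P$ and using (7), we get
$$|P|\le\sum_{i\in P}\big(d_Y(i)-d_X(i)\big)=\sum_{v\in Y}d_P(v)-\sum_{v\in X}d_P(v)\le\frac m4+O(\lambda m^{0.6}),$$
where the term $m/4$ allows for $u\in Y$. Since $\lambda m^{0.6}=o(m)$, this contradicts (7).

Finally, delete the friendships inside $Z$. This changes no utility in $\Gamma$. A player outside $Z$ consults the same players as before, and no valuation increases, so none of its utilities increases. By the statement just proved, every blocking coalition still lies in $Z$. But coalitions in $Z$ now give their members utility at most zero, which is the utility of a singleton. ∎

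We turn to the verification problem. The next result holds for every coalition structure, including one chosen with full knowledge of the network.

**Theorem 3.8.** *For min-based EQ or AL AHGs on $3$-uniform networks, core stability can be verified in time $n^{O(\log n)}$. On generic networks, the core can be listed, and hence tested for nonemptiness, in time $\exp(O((\ln n)^{13}))$.*

*Proof.* Both algorithms search near the tails of suitable sets. We write $\triangle$ for symmetric difference.

**Claim 3.9.** *If $D\subseteq W$ is a coalition with $\delta(D)\ge k(W)-2\lambda$, then $|D\triangle S|<8\lambda$ for some tail $S$ of $W$.*

*Proof.* If $|D|<\lambda$, take $S=\emptyset$. Otherwise, let $A$ consist of the first $\lambda$ members of $D$ to be deleted when $W$ is peeled. Let $S$ be the tail left just after the last of them is deleted, and put $X=S\setminus D$. Each $v\in A$ satisfies
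$$k(W)\ge d_S(v)=d_{D\setminus A}(v)+d_X(v)\ge k(W)-3\lambda+d_X(v),$$
so $d_X(v)\le3\lambda$. If $|X|\ge7\lambda$, then all $\lambda$ players in $A$ are $X$-exceptional, which is impossible. Thus $|D\triangle S|=|A|+|X|<8\lambda$. ◁

**Verification.** Given $\Gamma$, put $W_h=\{i\in N\mid\mathrm{lev}_i(\Gamma(i))\le h\}$ for $0\le h\le n$. Test every coalition that differs in fewer than $10\lambda$ players from a tail of some $W_h$. There are $n^{O(\log n)}$ such candidates. We show that if some coalition $C$ blocks $\Gamma$, then so does a candidate.

Since $\emptyset$ is a tail, we may assume that $|C|\ge10\lambda$. Let $B$ consist of $\lambda$ players of smallest degree in $G[C]$, and let $h$ be the largest of their degrees. Obtain $D$ from $C$ by deleting $B$ and all $B$-exceptional players. Then $|C\setminus D|<2\lambda$ and $\delta(D)\ge h-2\lambda$. Every $i\in D$ has a friend in $B$, so Observation 2.1 gives $\mathrm{lev}_i(\Gamma(i))\le\mathrm{lev}_i(C)\le h$. Hence $D\subseteq W_h$.

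If $k(W_h)>h$, then a tail of $W_h$ with minimum degree $k(W_h)$ blocks $\Gamma$. Otherwise, Claim 3.9 applies to $D$ and $W_h$, and $C$ itself is a candidate.

**Listing the core.** Let $\Gamma$ be core-stable, with notation as in Theorem 3.5. While $m_j\ge3s$, the coalition $C_j$ is leading in $U_j$. Deleting fewer than $\lambda$ of its members therefore leaves minimum degree at least $k(U_j)-2\lambda$. By Claim 3.9, $C_j$ differs from a tail of $U_j$ in fewer than $9\lambda$ players.

It thus suffices to try $n^{O(\log n)}$ possibilities in each of at most $\log_2\log_2n$ rounds, followed by all partitions of the fewer than $3s$ players left over. There are at most $(3s)^{3s}$ such partitions. Verifying every resulting structure takes the stated total time. ∎

### 3.3 Average-Based EQ and AL AHGs

Under averaging, an unpopular friend has too little weight to make up for the friendships lost by excluding it.

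**Theorem 3.10.** *In an average-based EQ or AL AHG on a generic network, $N\succ_iC$ holds for every coalition $C\ne N$ and every $i\in C$. Consequently, $\{N\}$ is the unique core-stable coalition structure.*

*Proof.* We use $3$-uniformity and (T1) for $U=N$. Let $R=N\setminus C$, $r=|R|\ge1$, and $A=M_i(C)$. If $A=\emptyset$, then $\mu_i(C)=0$ while $\mu_i(N)\ge1$, and we are done.

Otherwise, for $D\in\{C,N\}$, let $a(D)$ be the average of $d_D(j)$ over $j\in M_i(D)$. By (1),
$$\mu_i(N)-\mu_i(C)=(n+1)\big(a(N)-a(C)\big)-r.$$
So it suffices to prove that $a(N)-a(C)\ge r/1000$.

*Case 1: $r\le n/10$.* We have $|A|\le0.51n$, and each player in $R$ has at least $n/4-n^{0.6}-r\ge0.14n$ friends in $A$. Hence the average of $d_R$ over $A$ is at least $r/4$. The set $A$ arises from $M_i(N)$ by deleting at most $r$ players, and all values of $d_N$ lie in an interval of length $2n^{0.6}$. The averages of $d_N$ over these two sets therefore differ by at most $2n^{0.6}r/|M_i(N)|=o(r)$. Since $d_C=d_N-d_R$, we get $a(C)\le a(N)-r/5$.

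*Case 2: $r>n/10$.* As $a(N)\ge n/2-n^{0.6}$, it is enough to show that $a(C)<0.49n$. Suppose otherwise. Then some $j\in A$ has $d_C(j)\ge0.49n$, and thus $d_R(j)\le0.011n$. It follows that $|A|\ge0.23n$: this is immediate if $j=i$, and otherwise follows by counting the common friends of $i$ and $j$. Fewer than $\lambda$ players in $A$ are $R$-exceptional, and every other $v\in A$ satisfies
$$d_C(v)\le\frac n2+n^{0.6}-\frac{9r}{20}\le0.455n+n^{0.6}.$$
Hence $a(C)\le0.455n+o(n)$, a contradiction.

We conclude that no coalition blocks $\{N\}$, whereas $N$ blocks every other coalition structure. ∎

## 4 Conclusions and Open Questions

The five-player example of Rothe and Schlotter reflects the behavior of almost all networks. Average-based altruists unanimously want everyone together. Min-based altruists avoid large blocking coalitions only by forming about $\log_2\ln n$ tiers, each of which excludes essentially the least popular of the players still available. In all four models, the verification problem that is coNP-complete in general takes at most quasi-polynomial time on these networks.

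The main question left open is whether the exact min-based core is nonempty for almost all networks. Theorem 3.7 confines all instability to fewer than $(\ln n)^{12}$ players, but our counting argument does not control the network they induce.

It would also be interesting to know whether the verification time in Theorem 3.8 can be made polynomial for almost all networks. Finally, we have treated only edge probability $1/2$. How sparse must a random network be before average-based altruists begin to exclude players too?
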